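# Hiding the Optimal Value of Solved Rectilinear Quadratic Assignment Instances Using One-Way Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study test instances for the rectilinear quadratic assignment problem (QAP) on the full square grid with $n$ points, measuring a solution by its gain over a random permutation. Assuming injective one-way functions, we give a polynomial-time generator that takes a secret positive integer $\tau\le J=\Theta(\log n)$ and returns an instance with a provably optimal solution of gain $\tau+o(1)$ units. Instances with different $\tau$ are computationally indistinguishable. Hence, except with negligible probability, no efficient heuristic gains more than $1+o(1)$ units and no efficient lower bound excludes a gain of $J-o(1)$ units. Arbitrary one-way functions suffice, and are necessary, if optimality may fail with negligible probability. The order $\log n$ is best possible. We also consider instances composed of Palubeckis's graphs on at most $l$ vertices, without his optional sign test. Unless NP = RP, the fraction of their optimal gain that a randomized polynomial-time heuristic can guarantee is $\Theta(1/\log l)$. All results are asymptotic.

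**Key words:** Test instances, Quadratic assignment, Hardness of approximation, Lower bounds, One-way functions

## 1. Introduction

Let $N=\{1,\dots,n\}$ be a set of objects, $W=(w_{ij})$ a symmetric matrix of flows between them, and $D=(d_{ij})$ the matrix of distances between $n$ locations. The *quadratic assignment problem* (QAP) asks for a permutation $p$ minimizing

$$f(p)=\sum_{i<j}w_{ij}d_{p(i)p(j)}.\tag{1}$$

Throughout this paper $n=m^2$, the locations are all the points of the $m\times m$ grid, and distances are rectilinear. An instance is therefore specified by $W$.

Let $f_0$ and $f_{\rm ave}$ be the minimum and the average of $f$. We call $g(p)=f_{\rm ave}-f(p)$ the *gain* of $p$ and put $g_0=f_{\rm ave}-f_0$. The error measure $K$ used by Palubeckis (1999) equals $100(1-g(p)/g_0)$. Unlike $f(p)/f_0$, it is unaffected by adding a constant to all flows.

To measure this error on large instances, one needs a generator that knows an optimal solution. Palubeckis (1988) and Li and Pardalos (1992) constructed such generators. Palubeckis (1999) composed instances from signed complete graphs $H_l$ and proved that the resulting sets are hard in the sense of Sanchis (1990): no polynomial-time algorithm solves all their members exactly, unless P = NP. He expected graphs with a more even balance of positive and negative edges, that is, with larger $l$, to give harder instances. Palubeckis (2000) used graphs of order up to $n$.

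These results leave two questions open. First, hardness in this sense concerns exact solution in the worst case. How far from the optimum can a generator keep every efficient heuristic on the instances it actually samples? Second, the optimal *value* of these instances is not secret. Cyganski, Vaz and Virball (1994) recovered it for the triangle generators by linear programming, and therefore called the instances degenerate. For the second generator of Li and Pardalos it equals the Gilmore–Lawler bound. Can a generator know the exact optimum while nobody else can even estimate it?

We answer both questions up to constant factors, under standard cryptographic assumptions. Our main generator takes a secret $\tau\in\{1,\dots,J\}$, where $J=\Theta(\log n)$. It returns an instance and an optimal permutation with

$$f_0=f_*-\tau Z,\qquad f_{\rm ave}=f_*+o(Z),$$

where $f_*$ and $Z$ depend only on $n$. If injective one-way functions exist, the instance hides $\tau$ from all efficient algorithms. Except with negligible probability, heuristics then stay at or above $f_*-Z$, and lower bounds stay at or below $f_*-JZ$. No generator can achieve a ratio of larger order than $\log n$.

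We also confirm Palubeckis's expectation in an asymptotic form. For instances composed of $H_3,\dots,H_l$ without his optional sign test, the best randomized polynomial-time guarantee is $K=100(1-\Theta(1/\log l))$, unless NP = RP. If one-way functions exist, instances attaining this bound can be sampled together with their optimal solutions.

The connection between hard solved instances and one-way functions is classical (Abadi et al., 1990; Impagliazzo, 1995). Mandrà et al. (2023) used a cryptosystem to plant Ising ground states; there the solution is hidden, but its cost is fixed by the known number of decoding errors. For quadratic forms in $\pm1$ variables, Charikar and Wirth (2004) gave an $O(\log n)$-approximation, Alon et al. (2006) a matching integrality gap, and Arora et al. (2005) quasi-NP-hardness within $(\log n)^\gamma$ for some $\gamma>0$. The closest analogue of our $1/\log l$ law is the Max-Cut-Gain theorem of Khot and O'Donnell (2009); see also Khot, Minzer and Safra (2023).

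A gap theorem alone does not provide the generators we want, because it only bounds the optimum. The main work below is to determine the optimum exactly while keeping a gap of the best possible order.

The rest of the paper has five sections. Section 2 contains definitions and two gap lemmas. In Section 3 we construct two sets of instances with exactly known optima, and in Section 4 we turn them into generators. Section 5 gives a heuristic showing that both constructions are tight. Section 6 concludes.

## 2. Definitions and preliminaries

In this section we express the objective through cuts and prove the gap lemmas on which both constructions rest.

We write $[r]=\{1,\dots,r\}$, and logarithms are to base 2. The letters $c$ and $C$ denote positive absolute constants whose values may vary. For a real function $x$ on a finite set, $x(A)=\sum_{a\in A}x(a)$, and $\|x\|^2$ is the *average* of $x^2$. Lists may contain repetitions, and random members of sets or lists are uniform. A *formula* is a Boolean formula in 3-conjunctive normal form.

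For $S\subseteq N$ let $\Omega(S)=\sum_{i\in S,\,j\notin S}w_{ij}$, and call $|S|/n$ the *density* of $S$. The *cuts of* $p$ are the $2(m-1)$ sets of objects placed in the first $x$ columns or in the first $x$ rows, $1\le x<m$. A rectilinear distance counts the cuts separating two objects, so

$$f(p)=\sum_{S\text{ a cut of }p}\Omega(S).\tag{2}$$

The graph $H_i$ is complete, with vertex classes of sizes $\lceil i/2\rceil$ and $\lfloor i/2\rfloor$. Edges between the classes have weight $1$ and the others have weight $-1$. All its cuts have nonnegative weight (Palubeckis, 1999).

DEFINITION 1. An instance belongs to $I(l)$ if, apart from a constant added to all flows, it is a sum of copies of graphs $H_i$, $3\le i\le l$, and some permutation gives every copy cost zero. Such a permutation is called *planted*.

By (2), a planted permutation is optimal. This is Palubeckis's schema without the test that an edge has the same sign in all copies. He notes that this test may be dropped.

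A nonzero vector $\omega\in\{0,\pm1\}^N$ with sum zero describes a copy of $H_i$ on its support, the classes being given by the signs. For this copy

$$\Omega(S)=-\omega(S)\,\omega(N\setminus S)=\omega(S)^2.\tag{3}$$

Thus the copy has cost zero if $p$ *balances* $\omega$, meaning that $\omega$ sums to zero over the objects placed in each row and in each column.

A *label cover* instance is a bipartite multigraph on $U\cup V$ with an alphabet $\Sigma$ and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labelling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to that of $v$. The *value* is the largest fraction of edges that a labelling satisfies.

PROPOSITION 1 (Moshkovitz and Raz, 2010; Dinur and Steurer, 2014). *Given a formula of length at most $\nu$ and $2\le k\le\log\nu$, one can construct in time $\nu^{O(1)}$ a label cover instance with $|\Sigma|\le2^{O(k)}$ and the following properties. If the formula is unsatisfiable, the value is at most $k^{-12}$. A satisfying assignment can be converted in polynomial time into a labelling satisfying all edges.*

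Indeed, the first paper gives soundness $\varepsilon$ with $\log|\Sigma|\le\varepsilon^{-C}$ and size polynomial in $\nu/\varepsilon$. We take $\varepsilon=k^{-1/C}/16$. By Corollary 1.3 of the second paper, $r$ parallel repetitions reduce the value to at most $(4\varepsilon)^{r/4}$, so a constant $r$ suffices. In both steps the satisfying labelling is an explicit encoding of the assignment.

The proof of the next lemma adapts two known ideas. One is the partition systems used for set cover (Lund and Yannakakis, 1994; Feige, 1998). The other is the separate treatment of large and small coefficients of a random signed sum (Montgomery-Smith, 1990).

LEMMA 1. *There is an integer constant $C_0$ with the following property. Let $k$ be a power of two, $2\le k\le\log\nu$, and put $L=2^{C_0k}$. Let $\varphi_1,\dots,\varphi_J$, $J\le k$, be formulas of length at most $\nu$. In time $\nu^{O(1)}$ one can construct a set of atoms, each with a colour in $[J]$, and two nonempty lists of sets of at most $L$ atoms, called groups and tests, such that:*

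(a) *from a satisfying assignment of $\varphi_j$ one can compute in polynomial time a set $M$ of atoms of colour $j$ that meets each group exactly once and each test at most once;*

(b) *if $b$ maps the atoms to $[-1,1]$ and vanishes on the colours of all satisfiable formulas, then for a random group $G$ and a random test $A$*

$$\mathbb E_G\sum_{a\in G}b(a)^2\le\frac{C_0}{k}+L\Pr_A\bigl[\,|b(A)|>1\,\bigr].\tag{4}$$

*Proof.* We first construct the groups. Apply Proposition 1 to each formula, and replace every vertex of $U$ by $k^{11}$ twins. This preserves the value. Let $\Delta$ be the least power of two not smaller than the number of edges of any of the $J$ instances.

In each instance, list the $V$-ends of all edges and extend this list cyclically to length $\Delta$. Make each entry a new vertex with $\Delta$ edges, obtained by repeating the edges of the old vertex cyclically. The share of each old edge grows at most fourfold. Thus an unsatisfiable formula now gives value at most $k^{-10}$. Two independent edges at a new vertex have the same $U$-end with probability at most $2k^{-11}\le k^{-10}$.

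Index the edges of every instance by pairs $e=(v,x)\in[\Delta]\times GF(\Delta)$. The atoms of colour $j$ are the triples $(j,u,\sigma)$, where $u$ is a $U$-vertex of instance $j$ and $\sigma$ is a label. The group $G_e$ consists of the atoms $(j,u,\sigma)$, over all $j$, for which $u$ is the end of $e$ in instance $j$. Such an atom has *name* $(j,\sigma)$ and *projection* $(j,\pi_e(\sigma))$, where $\pi_e$ is taken from instance $j$.

Next we construct the tests. Fix distinct $\gamma_1,\dots,\gamma_{k^2}\in GF(\Delta)$. A *star* is a triple $(v,x,y)$ with $v\in[\Delta]$ and $x,y\in GF(\Delta)$. It determines the edges $(v,x+\gamma_ty)$, $t\in[k^2]$, whose groups and projections we denote by $G_t$ and $\pi_t$. In a random star these edges are uniform and, given $v$, pairwise independent.

Let $h$ map projections to $[4k]$, let $h'$ map names to $[4k]$, and let $r$ map names to $\{\pm1\}$. We draw them independently from standard hash families of size $2^{O(k)}$ with uniform values, pairwise independent for $h,h'$ and 4-wise independent for $r$. We apply $h'$ and $r$ to atoms through their names. For every star and every triple $(h,h',r)$, list the following tests.

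1. For each $t$ and each $Y\subseteq[4k]\times\{\pm1\}$, take $\{a\in G_t:(h'(a),r(a))\in Y\}$.
2. Let $0\le i<\log k$. Let $X\subseteq[4^i]\times[4k]$ and $Y\subseteq[4^i]\times[4k]\times\{\pm1\}$ have at most $k/2^i$ members each, the members of $X$ having distinct second coordinates. For each such choice take
$$\bigcup_{t\le4^i}\{a\in G_t:\ (t,h(\pi_ta))\in X,\ (t,h'(a),r(a))\in Y\}.$$

In the second case, each of $X$ and $Y$ has at most $(8e\cdot8^i)^{k/2^i}=2^{O(k)}$ possible values. So every star contributes the same number $2^{O(k)}$ of tests.

For (a), let $M$ consist of the atoms chosen by a satisfying labelling of instance $j$. It meets each group once. Its atoms in the groups of a star all have the same projection, so $X$ admits at most one of them.

We turn to (b). Call a star *good* if $|b(A)|\le1$ for all its tests. We claim that in a good star

$$\sum_{a\in B}|b(a)|<3\tag{5}$$

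for each set $B$ of either of the following kinds:

(i) $B$ lies in one group and $|B|\le k$;

(ii) $G_1,\dots,G_{4^i}$ are disjoint, $B$ lies in their union, $|B|\le k/2^i$, and atoms of $B$ in different groups have different projections.

Call $a\in B$ *isolated* if no other atom of $B$ in its group has the same value of $h'$, and no atom of $B$ in another group has the same hashed projection. This has probability at least $3/4$. Fix $h,h'$ for which the isolated atoms carry at least $3/4$ of the sum in (5).

In case (ii), let $X$ consist of the pairs $(t,h(\pi_ta))$ for isolated $a\in G_t$. Let $Y^\pm$ consist of the triples $(t,h'(a),\pm r(a)\operatorname{sgn}b(a))$, where $\operatorname{sgn}0=1$. These choices define tests $A^\pm$. In case (i), use the corresponding tests of the first kind.

An isolated atom contributes $|b(a)|$ to $b(A^+)-b(A^-)$. The set $A^+\cup A^-$ does not depend on $r$. Any other atom $a'$ in it shares its value of $h'$ with exactly one isolated atom $a$ of its group. Its contribution is a fixed multiple of $r(a)r(a')$ and has mean zero. Averaging over $r$ shows that the isolated atoms carry a sum of at most 2. This proves (5).

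Call $a$ *heavy* if $|b(a)|>3/k$, and *light* otherwise. By (5), each group of a good star has fewer than $k$ heavy atoms, and their absolute values sum to less than 3.

To bound the light atoms of $G_1$ in a good star, put $y_s=\sum r(a)b(a)$, summed over the light $a\in G_1$ with $h'(a)=s$. The map $(h',r)$ divides $G_1$ into cells. The cells with positive sum form a test, as do those with negative sum. Removing the heavy atoms therefore gives $\sum_s|y_s|\le2+3$. So some $s$ has $\mathbb E|y_s|\le5/(4k)$.

Let $z=\mathbb Ey_s^2=\frac1{4k}\sum_{a\in G_1\text{ light}}b(a)^2$. Then $\mathbb Ey_s^4\le3z^2+9z/k^2$. Hölder's inequality $z^3\le(\mathbb E|y_s|)^2\,\mathbb Ey_s^4$ yields $z\le7/k^2$, that is,

$$\sum_{a\in G_1\text{ light}}b(a)^2\le28/k.\tag{6}$$

Call a good star *clean* if its groups are disjoint and heavy atoms in different groups have different projections. Fix a colour $j$ with $\varphi_j$ unsatisfiable. Give each $u$ the list of its heavy labels if there are fewer than $k$ of them, and the empty list otherwise. Let $\xi$ be the probability that two independent edges at a random $v$ have intersecting projected lists.

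Label each $u$ randomly from its list. Label each $v$ by projecting a random list member along a random edge, using arbitrary labels for empty lists. This satisfies an expected fraction of at least $\xi/k^2$ of the edges, so $\xi\le k^{-8}$. Summing over at most $k^4/2$ pairs of edges and $k$ colours, we see that a star is good but not clean with probability at most $k^{-3}$.

Give a heavy atom *scale* $i$ if $3\cdot2^i/k<|b(a)|\le6\cdot2^i/k$; then $0\le i<\log k$. For a star put

$$R=\sum_{a\in G_1\text{ light}}b(a)^2+\sum_i4^{-i}\sum_{t\le4^i}\ \sum_{a\in G_t\text{ of scale }i}b(a)^2.$$

The mean of $R$ is the left side of (4). In a clean star, (5) allows fewer than $k/2^i$ atoms of scale $i$ in $G_1,\dots,G_{4^i}$. With (6) this gives

$$R\le28/k+\sum_i36\cdot2^{-i}/k\le100/k.$$

In a good star $R\le28/k+3\log k$, and in any star $R\le2^{O(k)}$. Finally, the probability that a star is not good is at most $2^{O(k)}\Pr_A[|b(A)|>1]$. These bounds give (4). □

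The second lemma restates the gap for subspaces, a form familiar from geometric inapproximability (Guruswami et al., 2016).

LEMMA 2. *Let $k$ be the largest power of two not exceeding $\log\nu$, and put $\varepsilon=(C_0+1)/k$. There is a set $T$, whose size is a power of two, depends only on $\nu$ and is $\nu^{O(1)}$, with the following property. From formulas as in Lemma 1 one can compute in polynomial time linear projections $B_j$ (not necessarily orthogonal) of $\mathbb R^T$ onto subspaces $V_j$, $j\in[J]$, such that:*

(a) *the entries of $B_j$ are multiples of $1/2$ of absolute value at most $|T|$;*

(b) *a satisfying assignment of $\varphi_j$ yields, in polynomial time, a vector in $V_j\cap\{\pm1\}^T$;*

(c) *if $x$ lies in the sum of the $V_j$ with $\varphi_j$ unsatisfiable, then $\|x\|^2\le\varepsilon\max|x|^2$.*

*Proof.* Encode a real function $b$ on the atoms and a number $\beta$ by three kinds of coordinates:

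- $\sum_{a\in G}\xi_ab(a)$, for each group $G$ and each row $\xi$ of a Hadamard matrix of order $L$, the atoms of $G$ being assigned distinct columns;
- $2b(A)-\beta$, for each test $A$ and each singleton $A$;
- $\beta$ itself.

Repeat all coordinates of the first kind equally often, and fill up with copies of $\beta$. We can thus reach a prescribed size $|T|$ with the first kind occupying a fraction at least $1-1/k$.

Let $V_j$ consist of the encodings with $b$ supported on colour $j$. The map $B_j$ reads $\beta$, recovers $b$ on colour $j$ from the singleton coordinates, and encodes the result. This gives (a). For (b), take $\beta=1$ and let $b$ be the indicator of $M$.

For (c), let $\max|x|=1$. Then $|b(A)|\le1$ for all tests and singletons. The mean square of the coordinates of the first kind is the left side of (4), so $\|x\|^2\le C_0/k+1/k$. □

## 3. Hard sets of QAP instances

In this section we give two reductions, neither of which needs an unproved assumption. In the first, the exact optimal value records which one of several formulas is satisfiable. The second produces instances in $I(l)$.

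THEOREM 1. *There is a constant $c>0$ with the following property. Let $m$ be a sufficiently large power of two, $n=m^2$ and $J=\lfloor c\log n\rfloor$, and put*

$$f_*=n^3\sum_{i<j}d_{ij},\qquad Z=2n^3\sum_{x=1}^{m-1}\min(x/m,\,1-x/m)^2.$$

*From formulas $\varphi_1,\dots,\varphi_J$ of length at most $n^c$, one can compute in time $n^{O(1)}$ an instance with integer flows in $[0,2n^3]$ and $|f_{\rm ave}-f_*|\le Z/m$. If exactly one formula $\varphi_\tau$ is satisfiable, then*

$$f_0=f_*-\tau Z,$$

*and an optimal permutation can be computed in polynomial time from a satisfying assignment of $\varphi_\tau$.*

*Proof.* Apply Lemma 2 with $\nu=\lfloor n^{c'}\rfloor$. A *type* $\alpha$ consists of two elements $u_1,u_2\in T$ and, for each $i\in[2J]$, a sign $\sigma_i$ and a pointer $\iota_i\in\{1,2\}$. The number of types, $t=|T|^216^J$, is a power of two. Choose $c'$, and then $c<c'$, so small that

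$$t\le n^{1/20},\qquad4\varepsilon J\le1.$$

There will be $n/t$ objects of each type.

For $x\in\mathbb R^T$, define a function on the types by $(L_ix)(\alpha)=\sigma_ix(u_{\iota_i})$. The maps $L_i$ are isometries with mutually orthogonal ranges. Let $L_i^*$ denote the adjoints with respect to the averaging inner products.

For a set $S$ of density $\theta$, let $\theta+\mu(\alpha)$ be the fraction of the objects of type $\alpha$ that belong to $S$. Then $\mu$ has mean zero. Put

$$\mu_i=L_i^*\mu,\qquad x_i=B_{\lceil i/2\rceil}\mu_i,\qquad\rho=\mu-\sum_iL_ix_i,$$

$$\Gamma(S)=\sum_{i=1}^{2J}\lceil i/2\rceil\,\|\mu_i\|^2-8J\sum_\alpha\rho(\alpha)^2.\tag{7}$$

The function $\mu$ depends linearly on the indicator vector $F$ of $S$: it is the mean of $F$ on a type minus its overall mean. So (7) is a quadratic form $F^{\mathsf T}QF$, where $Q$ is symmetric and has zero row sums. For the moment take $w_{ij}=Q_{ij}$. Then $\Omega(S)=-\Gamma(S)$.

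Suppose that only $\varphi_\tau$ is satisfiable. We show that every set $S$ satisfies

$$\Gamma(S)\le\tau\min(\theta,1-\theta)^2.\tag{8}$$

Complementing $S$ negates $\mu$, so it suffices to prove $\Gamma(S)\le\tau\theta^2$. Call the indices $2\tau-1$ and $2\tau$ *true* and the others *false*. Put

$$\eta=\max|\rho|,\qquad\gamma=\Bigl(\sum_{i\text{ true}}\|\mu_i\|^2\Bigr)^{1/2},\qquad\delta=\theta^2+2\eta^2-\gamma^2.$$

The plan is to bound the contribution of the false indices by the shortfall $\delta$ of the true ones. Since $L_i^*\rho=\mu_i-x_i$, Bessel's inequality gives

$$\sum_i\|\mu_i-x_i\|^2\le\eta^2.\tag{9}$$

We first check that $\delta\ge0$. Let $\bar\alpha$ be the type $\alpha$ with all signs reversed. Averaging $(\theta+\mu(\alpha))(\theta+\mu(\bar\alpha))\ge0$ gives $\mathbb E\,\mu(\alpha)\mu(\bar\alpha)\ge-\theta^2$. Also $\mu(\alpha)+\mu(\bar\alpha)=\rho(\alpha)+\rho(\bar\alpha)$. Squaring and averaging, we get $2\|\mu\|^2-2\theta^2\le4\eta^2$. As $\gamma\le\|\mu\|$, it follows that $\delta\ge0$.

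Next put

$$\zeta=\max_{u\in T}\sum_{i\text{ false}}|x_i(u)|,\qquad\zeta'=\max_{u\in T}\sum_{i\text{ true}}|x_i(u)|.$$

Choose a type in which $u_1$ and $u_2$ attain these maxima, the false indices point to $u_1$, and the true ones point to $u_2$. Choose its signs so that every $L_ix_i$ is nonpositive there. Since $\mu\ge-\theta$, this type shows that $\zeta+\zeta'\le\theta+\eta$. By (9),

$$\zeta'\ge\Bigl(\sum_{i\text{ true}}\|x_i\|^2\Bigr)^{1/2}\ge\gamma-\eta.$$

Hence $\zeta\le\theta-\gamma+2\eta$. Since $\max(\theta-\gamma,0)^2\le\delta$, we obtain

$$\zeta^2\le2\delta+8\eta^2.\tag{10}$$

Apply Lemma 2(c) to $\sum_{i\text{ false}}\pm x_i$ and average over the signs. The result is $\sum_{i\text{ false}}\|x_i\|^2\le\varepsilon\zeta^2$. By (9) and (10), the false indices contribute to (7) at most

$$J(2\varepsilon\zeta^2+2\eta^2)\le\zeta^2/2+2J\eta^2\le\delta+6J\eta^2.$$

Using $1\le\tau\le J$ and $\delta\ge0$, we conclude that

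$$\Gamma(S)\le\tau\gamma^2+\delta-2J\eta^2\le\tau(\gamma^2+\delta)-2J\eta^2\le\tau\theta^2.$$

This proves (8).

We now construct a permutation all of whose cuts attain (8). Let $s\in V_\tau$ be the vector from Lemma 2(b). Send a type to the left or right half of the grid according as $L_{2\tau-1}s$ is $1$ or $-1$ on it. Use $L_{2\tau}s$ in the same way for the lower and upper halves. Each quadrant receives $t/4$ types. Number them modulo $t/4$, and put an object of type number $x+y$ at the point $(x,y)$ of the quadrant. Since $t/4$ divides $m/2$, each type is spread evenly over the rows and over the columns of its quadrant.

For a vertical cut of density $\theta$ we then have $\mu=\min(\theta,1-\theta)L_{2\tau-1}s$. For a horizontal cut the same holds with $L_{2\tau}$. In both cases $\rho=0$ and (8) is an equality. By (2), the permutation is optimal and has value $-\tau Z_0$, where $Z_0=Z/n^3\ge m/6$.

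It remains to estimate $f_{\rm ave}$ and rescale. Each $B_j$ has operator norm at most $|T|^2\le t$, so $|\Gamma|\le t^4\|\mu\|^2$ for large $n$. A random set of given size has $\mathbb E\|\mu\|^2\le t/n$. Hence $|f_{\rm ave}|\le2mt^5/n\le Z_0/m$.

For every real vector $F$ we have $\|\mu\|^2\le\sum_iF_i^2/n$, so $|Q_{ij}|\le t^4/n\le1$. The denominators of the entries of $Q$ divide $4n^2t^2|T|$, which divides $n^3$. The flows $w_{ij}=n^3(Q_{ij}+1)$ therefore have all the stated properties. □

The second reduction needs a different construction. The planted permutation must now give cost zero to each small graph separately, and every row and column of the grid must take part.

THEOREM 2. *There are constants $C$ and $l_0$ with the following property. Let $l=l(n)$ be computable in polynomial time, with $l_0\le l\le n$ for large $n$. From a formula $\varphi$ one can compute in polynomial time an instance with polynomially bounded nonnegative integer flows and a number $g_*>0$ such that:*

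(a) *if $\varphi$ is satisfiable, then the instance belongs to $I(l)$, $g_0=g_*$, and a planted permutation can be computed in polynomial time from a satisfying assignment;*

(b) *if $\varphi$ is unsatisfiable, then $g_0\le Cg_*/\log l$.*

*Proof.* Let $\nu$ be the length of $\varphi$, padded to be large. Choose a large power of two $C_1$ and then a much larger constant $C_2$. Let $\kappa$ be the least power of two with $\kappa\ge C_2\log\nu$, and put

$$\mathbb K=GF(2^\kappa),\qquad X=\mathbb K^2,\qquad q=|X|,\qquad m=q+\sqrt q.$$

Let $k$ be the largest power of two such that $k\le\log\nu$ and $\Lambda=2^{C_1k}$ satisfies $4\Lambda^2\le l$. For a suitable $l_0$ we have $k\ge2$. Since $\log n=O(\log\nu)$, also $k\ge c\log l$. The field $\mathbb K$ has a subfield $\mathbb F$ of order $\Lambda$.

Apply Lemma 1 with $J=1$. We take $C_1$ so large that

$$\eta:=2kL/\Lambda\le1/(k^2L).$$

For each group fix an injection $a\mapsto\langle a\rangle$ of its atoms into $\mathbb F$.

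Identify the objects with the cells of the grid. Use one index set for rows and columns, containing $X$ and a disjoint set $X_0$ of size $\Lambda$. Fix $x_0\in X_0$.

A *direction* is a vector $\delta=\lambda(1,\gamma)$ with $\lambda\in\mathbb K\setminus\{0\}$ and $\gamma\in\mathbb F$. A *block* $\beta$ is a direction $\delta$ together with a coset of $\mathbb F\delta$ in $X$. We enumerate its points as $\beta_s=\beta_0+s\delta$, $s\in\mathbb F$. Blocks sample $X$ well: for $u:X\to[0,1]$,

$$\mathbb E_\beta\bigl(\mathbb E_{x\in\beta}u(x)-\mathbb E_{x\in X}u(x)\bigr)^2\le1/\Lambda.\tag{11}$$

Indeed, the character of $X$ indexed by $(y_1,y_2)\ne0$ is trivial on $\mathbb F\delta$ exactly when $\operatorname{Tr}_{\mathbb K/\mathbb F}(\lambda(y_1+y_2\gamma))=0$. This has probability at most $2/\Lambda$. Parseval's identity gives (11), since $u$ has variance at most $1/4$.

Introduce *main tags* $(G,t)$ and *auxiliary tags* $(A,s)$ and $(a,s)$. Here $G$, $A$ and $a$ run over the groups, tests and atoms, and $s,t\in\mathbb F$. For $C_2$ large, there are at most $q/\Lambda^4$ pairs consisting of a direction and a tag.

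For each such pair choose an offset $o\in X$ so that all the cosets $o+\mathbb F\delta$ are disjoint. This can be done greedily, because each earlier choice excludes at most $\Lambda^2$ offsets. The *piece* of a block $\beta$ and a tag is the rectangle $\beta\times(\beta+o)$, with columns $\beta$ and rows $\beta+o$. Its cells $(x,y)$ satisfy $x+y\in o+\mathbb F\delta$. So the pieces are disjoint and cover at most $q^2/\Lambda^3$ cells. Divide $X\times X$ into $\Lambda\times\Lambda$ tiles. All but a fraction $1/\Lambda$ of the tiles are *free*, that is, disjoint from all pieces.

Given the set $M$ of Lemma 1(a), define $p$ as follows. On a piece of direction $\delta$, it sends $(x,y)$ to $(x+\sigma\delta,y+\sigma\delta)$, where

- $\sigma=t\langle a\rangle$ for the tag $(G,t)$, with $G\cap M=\{a\}$;
- $\sigma=s\,|A\cap M|$ for the tag $(A,s)$;
- $\sigma=s\,|\{a\}\cap M|$ for the tag $(a,s)$.

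Thus $p$ maps each piece onto itself. All other objects stay in place.

For a block $\beta$, a tag $z$ and $s\in\mathbb F$, define the vector $[z;s]$. It is $1$ on column $\beta_s$ of the corresponding piece, $-1$ on the cells of column $x_0$ in the rows of that piece, and zero elsewhere. After $p$ is applied, its row sums vanish. Its only nonzero column sums are then $\Lambda$ in column $\beta_{s+\sigma}$ and $-\Lambda$ in column $x_0$.

We use seven lists of vectors, none of which depends on $M$.

- $\mathcal F_0$: for each main piece, two distinct columns $x,x'$ and two distinct rows $y,y'$ of it, the vector that is $1$ on $(x,y),(x',y')$ and $-1$ on $(x,y'),(x',y)$.
- $\mathcal F_1$: for each block, each test $A$ and each $s\ne0$,
$$[(A,s);0]-[(A,0);0]-\sum_{a\in A}\bigl([(a,s);0]-[(a,0);0]\bigr).$$
- $\mathcal F_2$: for each block, each main tag $(G,t)$ and all $s\ne s'$,
$$[(G,t);s]-[(G,t);s']-\sum_{a\in G}\bigl([(a,s+t\langle a\rangle);0]-[(a,s'+t\langle a\rangle);0]\bigr).$$
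- $\mathcal F_3,\mathcal F_4$: the images of $\mathcal F_1,\mathcal F_2$ under $(x,y)\mapsto(y,x)$.
- $\mathcal F_5,\mathcal F_6$: for each main piece, respectively each free tile, $Y\times Y'$, the vector that is $1$ on $Y\times Y'$ and $X_0\times X_0$, and $-1$ on $Y\times X_0$ and $X_0\times Y'$.

Distinct pieces of one block have disjoint rows, so all entries lie in $\{0,\pm1\}$. Every vector has sum zero. The supports have size at most $l_i=8\Lambda L$ in $\mathcal F_i$ for $1\le i\le4$, and $l_i=4\Lambda^2$ for $i=5,6$. All these sizes are at most $l$.

The permutation $p$ balances every vector. For $\mathcal F_1$ this follows from $|A\cap M|\le1$. In $\mathcal F_2$, the terms with $a\notin M$ are balanced individually, and the term with $a\in M$ cancels the column sums of the main piece. Transposition maps pieces to pieces with the same direction and tag, and commutes with $p$; this handles $\mathcal F_3$ and $\mathcal F_4$. The remaining lists are immediate.

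By (3), we can weight the corresponding graphs so that

$$\Omega(S)=\frac14\mathbb E_{\omega\in\mathcal F_0}\omega(S)^2+\sum_{i=1}^6\frac1{kl_i}\mathbb E_{\omega\in\mathcal F_i}\omega(S)^2.\tag{12}$$

Let $g_*=f_{\rm ave}$ for these weights. At the end we multiply the weights and $g_*$ by a polynomially bounded common denominator, and add a constant to make the flows nonnegative. This proves (a).

Now let $\varphi$ be unsatisfiable. We show that every set $S$ of density $\theta$ satisfies

$$\Omega(S)\ge\theta(1-\theta)-O(1/k).\tag{13}$$

We may assume $\Omega(S)\le1/4$. By (12), the mean square of $\omega(S)/\Lambda$ is then at most $\eta$ on each of $\mathcal F_1,\dots,\mathcal F_4$. The same holds for $\omega(S)/\Lambda^2$ on $\mathcal F_5$ and $\mathcal F_6$.

For a main piece $P$, let $\theta_P$ be the density of $S$ in $P$. Let $v_P$ and $v'_P$ be the variances of its densities in the columns and in the rows of $P$. Subtract from the indicator of $S$ on $P$ its mean and its centred row and column means. The residual has mean square $\theta_P(1-\theta_P)-v_P-v'_P$.

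The alternating sum over two independent rows and two independent columns has four times this mean square. It vanishes when the rows or the columns coincide. The first term of (12) therefore gives

$$\Omega(S)\ge\mathbb E_P\bigl[\theta_P(1-\theta_P)-v_P-v'_P\bigr].\tag{14}$$

To bound $v_P$, let $3\Lambda\,b_{\beta,s}(a)$ be the sum of $[(a,s);0]-[(a,0);0]$ over $S$, for the block $\beta$. Then $|b_{\beta,s}|\le2/3$ and $b_{\beta,0}=0$. If $|b_{\beta,s}(A)|>1$, the corresponding $\omega\in\mathcal F_1$ has $|\omega(S)|>\Lambda$. This has probability at most $\eta$, so (4) gives

$$\mathbb E_{\beta,s,G}\sum_{a\in G}b_{\beta,s}(a)^2\le C_0/k+L\eta=O(1/k).\tag{15}$$

In the piece of $\beta$ and $(G,t)$, the densities of $S$ in columns $\beta_s$ and $\beta_{s'}$ differ by

$$\omega(S)/\Lambda+3\sum_{a\in G}\bigl(b_{\beta,s+t\langle a\rangle}(a)-b_{\beta,s'+t\langle a\rangle}(a)\bigr),$$

where $\omega\in\mathcal F_2$. Fix $s-s'$ and choose $s,t$ at random. The elements $s+t\langle a\rangle$ are uniform and pairwise independent, so the summands have mean zero and are uncorrelated. The mean square of their sum is thus at most $4\,\mathbb E_s\sum_{a\in G}b_{\beta,s}(a)^2$. By (15), $\mathbb E_Pv_P=O(1/k)$. In the same way $\mathbb E_Pv'_P=O(1/k)$.

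To control $\theta_P$, let $u(x)$, $u'(y)$ and $u_0$ be the densities of $S$ in $\{x\}\times X_0$, $X_0\times\{y\}$ and $X_0\times X_0$. Put $\theta_*=\mathbb E_Xu+\mathbb E_Xu'-u_0$. For the vector belonging to a rectangle $Y\times Y'$, the number $\omega(S)/\Lambda^2$ is the density of $S$ in the rectangle minus $(\mathbb E_Yu+\mathbb E_{Y'}u'-u_0)$. So $\mathcal F_5$ and (11) give

$$\mathbb E_P|\theta_P-\theta_*|\le\sqrt\eta+2/\sqrt\Lambda=O(1/k).$$

Now average the same difference over all tiles, using $\mathcal F_6$ for the free ones and the bound 2 for the others. This shows that the density of $S$ in $X\times X$ is within $\sqrt\eta+2/\Lambda$ of $\theta_*$. It is also within $2/\sqrt q$ of $\theta$. Hence $\mathbb E_P|\theta_P-\theta|=O(1/k)$, and (14) implies (13).

The sum of $\theta(1-\theta)$ over the cuts of a permutation is $(n-1)/(3m)$. By (2) and (13), $f_0\ge(1-O(1/k))m/3$. On the other hand, a random set of density $\theta$ has

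$$\mathbb E\,\omega(S)^2=|\operatorname{supp}\omega|\,\theta(1-\theta)\,n/(n-1).$$

Thus $m/3\le f_{\rm ave}\le(1+6/k)m/3$. It follows that $g_0=O(g_*/k)$, which proves (b). □

## 4. Generators

We now apply the reductions to formulas sampled together with satisfying assignments. In this section *efficient* algorithms are polynomial-size circuit families, possibly randomized, and cryptographic assumptions refer to such algorithms. A probability is *negligible* if it is $n^{-\omega(1)}$. Two distributions are *indistinguishable* if the acceptance probabilities of any efficient test on them differ negligibly.

DEFINITION 2. A *commitment scheme* is a polynomial-time map $\mathrm{Com}(\tau;r)$, where $\tau$ is a message and $r$ is a random string, such that different messages never give the same output and yet give indistinguishable output distributions.

Such schemes exist if injective one-way functions exist (Goldreich, 2001, Section 4.4.1). We use a security parameter $n^{c''}$, with $c''>0$ so small that the formulas below meet the length bound of Theorem 1. The input to the generator is a large power of two $m$ and a number $\tau\in[J]$.

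**Algorithm HIDE**

1. Choose $r$ at random and set $y:=\mathrm{Com}(\tau;r)$.
2. For each $j\in[J]$, construct by the Cook–Levin reduction a formula $\varphi_j$ expressing that $\mathrm{Com}(j;r')=y$ for some $r'$.
3. Construct $W$ from $\varphi_1,\dots,\varphi_J$ as in Theorem 1.
4. Convert $r$ into a satisfying assignment of $\varphi_\tau$, and this into a permutation $p$. Stop with the instance $W$ and the private data $p,\tau,r$.

THEOREM 3. *Suppose that a commitment scheme exists. Then HIDE runs in polynomial time and has the following properties for all $\tau\in[J]$.*

(a) *On every run, $p$ is optimal and $f_0=f_*-\tau Z$, so $|g_0/Z-\tau|\le1/m$. The pair $(\tau,r)$ is a certificate of optimality that can be checked in polynomial time.*

(b) *The distributions of $W$ for different $\tau$ are indistinguishable.*

(c) *An efficient algorithm given $W$ finds a permutation of cost less than $f_*-Z$ only with negligible probability.*

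(d) *An efficient algorithm that always returns a valid lower bound on $f_0$ returns more than $f_*-JZ$ only with negligible probability.*

*If only one-way functions are assumed, a variant of HIDE satisfies* (b)–(d)*, and the first assertion of* (a) *holds except with negligible probability.*

*Proof.* By Definition 2, $\varphi_\tau$ is the only satisfiable formula. So (a) follows from Theorem 1, and the certificate is checked by repeating the computation. The matrix $W$ is computed efficiently from $y$ alone, which gives (b).

The event in (c) can be tested efficiently and is impossible when $\tau=1$. The event in (d) can be tested efficiently and is impossible when $\tau=J$. By (b), both have negligible probability for every $\tau$.

For the last assertion, one-way functions give pseudorandom generators (Håstad et al., 1999), and these give the commitment scheme of Naor (1991). That scheme uses an additional public random string. For all but a negligible fraction of such strings, different messages have disjoint sets of commitments. Let Step 1 choose this string and include it in $y$. The preceding arguments then hold with a negligible additional error. □

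REMARK 1. The choice $\tau=J$ gives tests for heuristics: with overwhelming probability they have $K\ge100(1-O(1/\log n))$. The choice $\tau=1$ gives tests for lower bounds, which overestimate the optimal gain by a factor of order at least $\log n$. For $\tau=\lfloor\sqrt J\rfloor$, heuristics and bounds both miss the optimal gain by a factor of order at least $\sqrt{\log n}$ on the same instances.

The assumptions of Theorem 3 cannot be weakened.

PROPOSITION 2. *Suppose that two polynomial-time generators produce indistinguishable instances whose optimal values are two different numbers determined by $n$. Then a commitment scheme exists. If the optimal values equal these numbers except with negligible probability, then one-way functions exist.*

*Proof.* Commit to a bit by running the corresponding generator and publishing $W$. An instance has only one optimal value, so the two sets of outputs are disjoint. Longer messages are treated bit by bit.

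In the second case we have efficiently samplable distributions that are statistically far apart but indistinguishable. By Goldreich (1990), such distributions imply the existence of pseudorandom generators, and hence of one-way functions. □

Theorem 2 gives a generator within Palubeckis's schema. Its optimal values are public, but its typical outputs are hard.

THEOREM 4. *Suppose that one-way functions exist, and let $C$ and $l$ be as in Theorem 2. There is a polynomial-time generator of arbitrarily large instances in $I(l)$, each with a planted permutation, on which every efficient heuristic has gain at most $Cg_0/\log l$ except with negligible probability.*

*Proof.* Take a pseudorandom generator from $\lambda$ to $2\lambda$ bits, and let $y$ be its output on a random seed. Apply Theorem 2 to a formula expressing that $y$ has a preimage. The seed supplies a satisfying assignment, and $n=\lambda^{\Theta(1)}$.

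For uniform $y$, the formula is unsatisfiable with probability at least $1-2^{-\lambda}$. In that case no permutation has gain above $Cg_*/\log l$. A heuristic exceeding this gain with nonnegligible probability on the generated instances would therefore distinguish pseudorandom from uniform strings. □

## 5. A matching heuristic

In this section we show that the logarithmic factors above cannot be improved. We use the following consequence of the semidefinite rounding analysis of Charikar and Wirth (2004).

PROPOSITION 3. *Let $\Psi(x)=\sum_{i<j}a_{ij}x_ix_j$ be a nonzero form in $n+1$ variables $x_i=\pm1$. Let $\Psi_0$ be its maximum and $A=\sum_{i<j}|a_{ij}|$. Then $\Psi_0\ge A/(n+1)$, and a randomized polynomial-time algorithm finds $x$ with $\mathbb E\Psi(x)\ge c\Psi_0/\log(2A/\Psi_0)$.*

THEOREM 5. *There is a randomized polynomial-time algorithm that, for any instance on the full square grid, finds with probability at least $2/3$ a permutation of gain at least $cg_0/\log n$. On instances in $I(l)$, $l\ge3$, it finds gain at least $cg_0/\log l$ with the same probability.*

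*Proof.* We may assume that $m$ is large and $g_0>0$. Let $\bar w$ be the mean flow, and write

$$w_{ij}=\bar w+r_i+r_j+v_{ij},\qquad r_i=\frac1{n-2}\sum_{j\ne i}(w_{ij}-\bar w).$$

Then $\sum_ir_i=0$ and $\sum_{j\ne i}v_{ij}=0$ for each $i$. Let $q(S)$ be the sum of $v_{ij}$ over the pairs inside $S$. We have $q(N\setminus S)=q(S)$, and the sum over the pairs separated by $S$ is $-2q(S)$. Hence

$$\bar w|S|(n-|S|)-\Omega(S)=(2|S|-n)r(S)+2q(S)\le n|r(S)|+2q(S).$$

Put $\Phi(S)=n|r(S)|/80+q(S)$, and let $\Phi_0$ be its maximum. Keeping each element of $S$ independently with probability $1/40$ gives a set on which $\Phi$ has expectation at least $(n|r(S)|+2q(S))/3200$. By (2),

$$g_0\le6400\,m\Phi_0.\tag{16}$$

Next we turn a set $S$ with $\Phi(S)>0$ into a permutation. The mean horizontal distance from column $x$ is

$$\psi(x)=\frac1m\sum_{x'}|x-x'|=\frac1m\Bigl(x-\frac{m+1}2\Bigr)^2+\text{const}.$$

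Order the columns by increasing $\psi$ if $r(S)\ge0$, and by decreasing $\psi$ otherwise. Fill them in this order, first with $S$ and then with $N\setminus S$, each set being ordered at random. Finally, permute each column independently at random.

Let $e$ be the absolute difference between the mean values of $\psi$ on the two sets. Let $d_1$, $d_2$ and $d_{12}$ be the expected distances for a pair inside $S$, outside $S$, and separated by $S$. The expected gain is

$$en|r(S)|+\kappa q(S),\qquad\kappa=2d_{12}-d_1-d_2.$$

If either set is a singleton, then $q(S)=0$ and we may take $\kappa=m$.

The means of $\psi$ on the inner and on the outer half of the grid each differ from its overall mean by $(1/16+o(1))m$. Hence $e\ge m/20$, whatever the size of $S$.

Let $P_x$ and $P'_x$ be the fractions of the two sets lying in the first $x$ columns. If pairs are sampled with replacement, the horizontal part of $\kappa$ equals $2\sum_x(P_x-P'_x)^2$. Since $\psi$ is 1-Lipschitz, $e\le\sum_x|P_x-P'_x|$. So this part is at least $2e^2/m\ge m/200$.

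Sampling without replacement increases the horizontal parts of $d_1$ and $d_2$ by at most 1 each, because each set either lies in one column or has more than $m$ elements. The expected vertical distance of any pair is $(m^2-1)/(3m)$ or $(m+1)/3$. Therefore

$$m/400\le m/200-4\le\kappa\le4m,$$

and the expected gain is at least $\kappa\Phi(S)\ge m\Phi(S)/400$. If $\Phi(S)\le0$, a uniformly random permutation satisfies this last bound.

Now let $S=\{i\in N:x_i=1\}$. Then $\Phi(S)$ is the maximum over $x_0=\pm1$ of

$$\Psi(x)=\frac n{160}\,x_0\sum_{i\in N}r_ix_i+\frac14\sum_{1\le i<j\le n}v_{ij}x_ix_j.$$

By Proposition 3 and (16), we obtain expected gain at least $cg_0/\log(2A/\Phi_0)$, where $A/\Phi_0\le n+1$.

For an instance in $I(l)$, remove the added constant; this changes neither $\Psi$ nor the gains. The graph $H_i$ has total weight $\lfloor i/2\rfloor$ and at most $i\lfloor i/2\rfloor$ edges. Thus

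$$A\le C\sum_{i<j}|w_{ij}|\le Cl\sum_{i<j}w_{ij}.$$

Also $g_0=f_{\rm ave}=\frac{2m}3\sum_{i<j}w_{ij}$, so (16) gives $A/\Phi_0=O(l)$.

Since the gain never exceeds $g_0$, it reaches half its expectation with probability at least $c/\log n$. Taking the best of $O(\log n)$ runs completes the proof. □

COROLLARY. *On the full square grid, $g_0$ can be estimated within a factor $O(\log n)$ in randomized polynomial time. So the order of $J$ in Theorem 3 is best possible. Unless NP = RP, for $l$ as in Theorem 2 the largest fraction of $g_0$ that a randomized polynomial-time algorithm can guarantee on $I(l)$ is $\Theta(1/\log l)$.*

*Proof.* The gain found in Theorem 5 is the required estimate, and that theorem also gives the guarantee $c/\log l$. By Theorem 2, a guarantee above $C/\log l$ would decide satisfiability with one-sided error. □

## 6. Conclusions

We have shown that QAP instances with provably optimal solutions need not be degenerate, provided that commitment schemes exist. On the full square grid, a generator can place the optimal gain at a secret point of a range whose ends differ by a factor of order $\log n$. Efficient heuristics do not pass one end of this range and efficient lower bounds do not pass the other, except with negligible probability. The order of the range cannot be increased, and the assumption is necessary for hiding the value. We have also determined, unless NP = RP, how the approximability of Palubeckis's instances without the sign test depends on the order $l$ of the graphs used.

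The results are asymptotic. The reductions pass through probabilistically checkable proofs and produce instances far too large for experiments. Theorem 2 applies only from some constant $l_0$ onward, so it says nothing about $H_3$, $H_5$ or $H_7$. All bounds concern the gain rather than the ratio $f(p)/f_0$. It remains open whether a generator with the properties of Theorem 3 can be made practical, perhaps under a more specific hardness assumption.

## References

Abadi, M., Allender, E., Broder, A., Feigenbaum, J. and Hemachandra, L.A. (1990), On Generating Solved Instances of Computational Problems, in *Advances in Cryptology – CRYPTO '88*, Lecture Notes in Computer Science 403, 297–310.

Alon, N., Makarychev, K., Makarychev, Y. and Naor, A. (2006), Quadratic Forms on Graphs, *Inventiones Mathematicae* 163, 499–522.

Arora, S., Berger, E., Hazan, E., Kindler, G. and Safra, M. (2005), On Non-Approximability for Quadratic Programs, in *Proc. 46th IEEE Symposium on Foundations of Computer Science*, 206–215.

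Charikar, M. and Wirth, A. (2004), Maximizing Quadratic Programs: Extending Grothendieck's Inequality, in *Proc. 45th IEEE Symposium on Foundations of Computer Science*, 54–60.

Cyganski, D., Vaz, R.F. and Virball, V.G. (1994), Quadratic Assignment Problems Generated with the Palubetskis Algorithm Are Degenerate, *IEEE Transactions on Circuits and Systems I* 41, 481–484.

Dinur, I. and Steurer, D. (2014), Analytical Approach to Parallel Repetition, in *Proc. 46th ACM Symposium on Theory of Computing*, 624–633. Full version: arXiv:1305.1979.

Feige, U. (1998), A Threshold of ln n for Approximating Set Cover, *J. of the ACM* 45, 634–652.

Goldreich, O. (1990), A Note on Computational Indistinguishability, *Information Processing Letters* 34, 277–281.

Goldreich, O. (2001), *Foundations of Cryptography: Basic Tools*, Cambridge University Press, Cambridge.

Guruswami, V., Raghavendra, P., Saket, R. and Wu, Y. (2016), Bypassing UGC from Some Optimal Geometric Inapproximability Results, *ACM Transactions on Algorithms* 12, Article 6.

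Håstad, J., Impagliazzo, R., Levin, L.A. and Luby, M. (1999), A Pseudorandom Generator from Any One-Way Function, *SIAM J. on Computing* 28, 1364–1396.

Impagliazzo, R. (1995), A Personal View of Average-Case Complexity, in *Proc. 10th IEEE Structure in Complexity Theory Conference*, 134–147.

Khot, S., Minzer, D. and Safra, M. (2023), Pseudorandom Sets in Grassmann Graph Have Near-Perfect Expansion, *Annals of Mathematics* 198, 1–92.

Khot, S. and O'Donnell, R. (2009), SDP Gaps and UGC-Hardness for Max-Cut-Gain, *Theory of Computing* 5, 83–117.

Li, Y. and Pardalos, P.M. (1992), Generating Quadratic Assignment Test Problems with Known Optimal Permutations, *Computational Optimization and Applications* 1, 163–184.

Lund, C. and Yannakakis, M. (1994), On the Hardness of Approximating Minimization Problems, *J. of the ACM* 41, 960–981.

Mandrà, S., Munoz-Bauza, H., Mossi, G. and Rieffel, E.G. (2023), Generating Hard Ising Instances with Planted Solutions Using Post-Quantum Cryptographic Protocols, arXiv:2308.09704.

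Montgomery-Smith, S.J. (1990), The Distribution of Rademacher Sums, *Proceedings of the American Mathematical Society* 109, 517–522.

Moshkovitz, D. and Raz, R. (2010), Two-Query PCP with Subconstant Error, *J. of the ACM* 57, Article 29.

Naor, M. (1991), Bit Commitment Using Pseudorandomness, *J. of Cryptology* 4, 151–158.

Palubeckis, G.S. (1988), A Generator of Quadratic Assignment Test Problems with Known Optimal Solution, *U.S.S.R. Computational Mathematics and Mathematical Physics* 28, 97–98.

Palubeckis, G. (1999), Generating Hard Test Instances with Known Optimal Solution for the Rectilinear Quadratic Assignment Problem, *J. of Global Optimization* 15, 127–156.

Palubeckis, G. (2000), An Algorithm for Construction of Test Cases for the Quadratic Assignment Problem, *Informatica* 11, 281–296.

Sanchis, L.A. (1990), On the Complexity of Test Case Generation for NP-Hard Problems, *Information Processing Letters* 36, 135–140.
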